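# Separating Side Constraints from Asymmetric Travel Costs in Observed Traffic Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

A delay measured on a road link may belong to the travel cost mapping, or it may be time spent in a queue caused by a side constraint. We ask whether both parts of a side constrained asymmetric traffic assignment model can be found from noisy measurements of link flows and total link travel times alone. The demands, the number of side constraints, the links they involve and the days on which they are saturated are all unknown.

We give an algorithm whose data requirement and running time are polynomial in the size of the network, its conditioning and the inverse accuracy, even when there are exponentially many saturation patterns. Costs and constraints are assumed to be polynomials of bounded degree. The constraints must have bounded overlap, as is the case if they are affine and linearly independent, or if each link appears in a bounded number of them. The noise is Gaussian with known covariance. Days are independent, background flows and non-time costs have a regular density, and each small group of constraints is often enough slack, also while any one further constraint is saturated. For affine constraints and strongly monotone costs, the algorithm recovers all coefficients of the model. For nonlinear capacity constraints in explicit form, convex or nondecreasing, it recovers the costs and the feasible set, provided that equilibria are unique and Lipschitz stable. When the overlap and variation assumptions are both dropped, even the prediction of flows is intractable under a cryptographic assumption.

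**Keywords:** Traffic Assignment, Side Constraints, Queue Equilibrium, Calibration, Inverse Variational Inequalities, Complementarity, Moment Matrices.

## 1 Introduction and motivation

A traffic assignment model can be refined in two ways. One may let the travel cost of a link depend on the flows on other links, or one may add side constraints describing, for example, junction capacities. Larsson and Patriksson [9] analyzed the model which contains both refinements, and interpreted the multiplier terms of its side constraints as queueing delays. They argued that side constraints should be comparatively easy to calibrate. They also gave a reason why cost functions can be difficult to calibrate: the delay that travellers experience includes unknown constraint gradients, weighted by unknown multipliers [9, Section 5]. The subject of this paper is how the two contributions can be told apart in data.

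To state the problem, consider a network with $m$ links, and let $F(d)\subset\mathbb R^m$ be the polytope of link flows obtained by routing the origin-destination (O-D) demands $d$. The circumstances of a day form a *scenario* $\omega=(d,b,x)$. Here $b$ is a vector of background flows with fixed routes, such as local traffic, and $x$ is a vector of link costs other than time, such as tolls and discomfort. We write $F(\omega)=b+F(d)$.

The travel cost mapping $t$, which may be asymmetric, and the side constraints $g_k(f)\le0$, $k\in\mathcal K$, are the same on all days. An *equilibrium* is a pair $(f,\beta)$ with $f\in F(\omega)$ such that

**[TAP-SC, $\omega$]**

$$(y+x)^{\mathrm T}(\tilde f-f)\ge0,\qquad\forall \tilde f\in F(\omega),\tag{1.1a}$$

$$g_k(f)\le0,\quad\beta_k\ge0,\quad\beta_kg_k(f)=0,\qquad\forall k\in\mathcal K,\tag{1.1b}$$

where

$$y=t(f)+\sum_{k\in\mathcal K}\beta_k\nabla g_k(f)\tag{1.2}$$

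is the vector of total link travel times. Apart from $b$ and $x$, these are the Wardrop and distributed queue equilibrium conditions of [9, Theorem 3.2].

Scenarios are drawn independently from an unknown distribution, and each day's traffic is an equilibrium, selected as a measurable function of the scenario. A *measurement* is $(f,y)$ plus an independent centred Gaussian error with known covariance. The calibration problem is

**[CAL]** From the measurements of $N$ days, find $t$ and the side constraints.

Neither the scenarios nor the two terms of (1.2) are observed. A regression of $y$ on $f$ is in general biased by the queues. Nor can one rely on treating each saturation pattern separately, since no pattern need occur twice.

For known feasible sets, Bertsimas *et al.* [2] estimate costs through inverse variational inequalities, and Zhang *et al.* [14] apply this approach to road data. Aswani *et al.* [1] give consistent estimators for noisy inverse optimization, and show that the general problem is NP-hard. As for unknown constraints, Birge *et al.* [3] recover those of an electricity market from market outcomes that include shadow prices, and Chan and Kaw [4] choose constraint coefficients that make a given decision optimal. Jabbari *et al.* [6] predict solutions to linear programs with unknown constraints; the bounds for their efficient algorithms are linear in the number of edges of the polytope, which may be exponential. Jin *et al.* [7] fit linear complementarity systems with many modes by gradient methods on a nonconvex loss. These works use other kinds of observations. We know of no earlier polynomial bound for [CAL].

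Our main result, Theorem 4.2, gives such a bound for polynomial models of bounded degree and bounded *overlap*. It requires constraints in explicit form (which all affine constraints have), sufficient day-to-day variation, and stable equilibria. The idea is to eliminate the multipliers. Complementarity implies identities between $f$ and $y$ which are linear in $y$, have low degree in $f$, and hold for all saturation patterns at once. They lie in the null space of one moment matrix. At a flow where no constraint is saturated they determine $y$, and hence $t$; at a saturated flow they do not. The main work is to prove, for an arbitrary network, that this difference is large enough to be seen in polynomially many noisy measurements.

Several tools are borrowed. Fitting polynomials that vanish on all modes at once is the principle of Vidal *et al.* [13]. Our test is a vector version of the Christoffel function (Pauwels *et al.* [10]), and the vector fields in our identities are logarithmic in the sense of Saito [11]. The noise correction is that of Stefanski [12], and the recovery of vectors from nearby projections follows Kalai *et al.* [8].

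## 2 A characterization of saturation in terms of observed equilibria

We choose units so that $F(\omega)\subset\Omega\stackrel{\rm def}{=}[0,1]^m$ almost surely. The components of $t$ are polynomials of degree at most $n\ge1$. The functions $g_k$ are nonconstant polynomials. The zero flow is assumed to be strictly feasible, and we normalize so that $g_k(0)=-1$.

**Definition 2.1** (overlap). *Given a basis $V=(v_1,\dots,v_m)$ of $\mathbb R^m$, let $\mathcal K_i$ be the set of $k$ for which $v_i^{\mathrm T}\nabla g_k$ is not identically zero. The side constraints have* overlap *at most $r\ge1$ if, for some basis,*

$$\sum_{k\in\mathcal K_i}\deg g_k\le r,\qquad i=1,\dots,m.$$

Affine constraints with linearly independent gradients have overlap one, however many links they involve: complete the gradients to a basis and take the dual basis. If each link appears in at most $r_1$ constraints, of degree at most $r_2$, then the standard basis gives $r=r_1r_2$. In general, $\deg g_k\le r$ and $|\mathcal K|\le rm$. We fix such a basis; the algorithm will not need to know it.

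**Assumption 2.2** (bounds). *The number $L\ge2$ bounds $m$, the noise variances, the absolute values of the coefficients of $t$ and $g_k$ and of the entries of $V$ and $V^{-1}$, and, almost surely, the multipliers $\beta_k$.*

A quantity is called *moderate* if it is at most $L^C$, where $C$ depends only on $r$ and $n$. Unmarked norms are Euclidean or spectral.

Let $\xi$ be a vector of $m$ polynomials in $f$ of degree at most $r$, and $\rho$ a polynomial of degree at most $r+n$. We identify $w=(\xi,\rho)$ with its vector of coefficients, which has moderate dimension. The *defect* $D_w$ and the symmetric *moment matrix* $M$ are defined by

$$D_w(f,y)=\xi(f)^{\mathrm T}y-\rho(f),\qquad w^{\mathrm T}Mw=\mathbb E\,D_w(f,y)^2 .\tag{2.1}$$

**Lemma 2.3** (elimination of the multipliers). *Let $G_i=\prod_{k\in\mathcal K_i}g_k$ and $w_i=(G_iv_i,\;G_iv_i^{\mathrm T}t)$. Then $D_{w_i}$ vanishes at every equilibrium. In particular, $Mw_i=0$.*

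**Proof.** The degrees are admissible by Definition 2.1. By (1.2),

$$D_{w_i}(f,y)=\sum_{k\in\mathcal K_i}\beta_kG_i(f)\,v_i^{\mathrm T}\nabla g_k(f),$$

and each term contains the factor $\beta_kg_k(f)=0$. $\square$

We also need to know that the data do not nearly satisfy any misleading identity.

**Definition 2.4** (informative equilibria). *The equilibria are* $\kappa$-informative *on $X\subset\mathbb R^m$ if, for all $w=(\xi,\rho)$ and $f\in X$,*

$$|\xi(f)^{\mathrm T}\nabla g_k(f)|^2\le\kappa\,w^{\mathrm T}Mw\qquad\text{whenever }g_k(f)=0,\tag{2.2a}$$

$$|\xi(f)^{\mathrm T}t(f)-\rho(f)|^2\le\kappa\,w^{\mathrm T}Mw.\tag{2.2b}$$

This property is established in the next section. To see its use, let $\widehat M$ be a symmetric matrix with $\|\widehat M-M\|\le\eta$, where $\eta>0$, and put $B=\widehat M+2\eta I$. Then

$$M+\eta I\preceq B\preceq M+3\eta I.\tag{2.3}$$

For $f,u\in\mathbb R^m$, consider the least squares problem

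**[TEST, $f,u$]**

$$\underset{w=(\xi,\rho)}{\text{minimize}}\ \ w^{\mathrm T}Bw,\qquad\text{subject to}\quad\xi(f)=u.$$

Let $\lambda(f)$ be its largest optimal value over $\|u\|\le1$. Let $\tilde t_a(f)$ be the value $\rho(f)$ at its solution when $u$ is the unit vector $e_a$. The matrix $E(f)$ of the mapping $w\mapsto\xi(f)$ has full row rank, and the optimal value is $u^{\mathrm T}(E(f)B^{-1}E(f)^{\mathrm T})^{-1}u$. Hence, for $\theta>0$,

$$\lambda(f)<\theta\iff S(f)\stackrel{\rm def}{=}\theta\,E(f)B^{-1}E(f)^{\mathrm T}-I\ \text{ is positive definite}.\tag{2.4}$$

**Theorem 2.5** (characterization of saturation and travel costs). *Let Assumption 2.2 hold, and let the equilibria be $\kappa$-informative on $X$. There is a moderate $H$ such that the following holds for all $f\in X$ and $0<\varepsilon\le1$.*

**(a)** *If $|g_k(f)|\ge\varepsilon$ for all $k$, then $\lambda(f)\le H\eta\,\varepsilon^{-2r}$.*

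**(b)** *If $g_k(f)=0$, then $\lambda(f)\ge\|\nabla g_k(f)\|^2/\kappa$.*

**(c)** *For every link $a$, $|\tilde t_a(f)-t_a(f)|^2\le\kappa\lambda(f)$.*

**Proof.** (a) Let $\|u\|\le1$ and $z=V^{-1}u$. With $f$ fixed, the vector $w=\sum_i z_iw_i/G_i(f)$ is feasible in [TEST, $f,u$], and $Mw=0$ by Lemma 2.3. Since $|G_i(f)|\ge\varepsilon^r$, the quantity $\varepsilon^r\|w\|$ is moderate. Now apply (2.3).

(b) Take $u=\nabla g_k(f)/\|\nabla g_k(f)\|$; there is nothing to prove if the gradient vanishes. By (2.2a) and (2.3), every feasible $w$ satisfies $\|\nabla g_k(f)\|^2\le\kappa\,w^{\mathrm T}Bw$.

(c) Apply (2.2b) and (2.3) to the solution of [TEST, $f,e_a$]. $\square$

## 3 Day-to-day variations in flows and queueing delays

We now derive (2.2), with a moderate $\kappa$, from three assumptions on the traffic model.

**Assumption 3.1** (explicit form). *For each $k$ there is an index $i(k)$ such that $v_{i(k)}^{\mathrm T}\nabla g_k$ is a constant $c_k$, with $|c_k|\ge1/L$.*

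Every affine constraint has this form. In the standard basis, so does every constraint $f_a\le C_a(f)$ in which the capacity $C_a$ is a polynomial in the flows on the other links.

**Assumption 3.2** (variation).

**(a)** *Given $d$, the pair $(b,x)$ has a density $p_d$. There is a measurable set $W$ of scenarios such that $p_d(b',x')\ge\frac12p_d(b,x)$ whenever $(d,b,x)\in W$ and $\|(b',x')-(b,x)\|_\infty\le1/L$.*

**(b)** *For every $J\subset\mathcal K$ with $|J|\le\max\{2r^3,\,r(r+n)\}$, the events*

$$A_J=\{\omega\in W:\ g_j(f)\le-1/L,\ \forall j\in J\},\qquad A_{J,k}=A_J\cap\{g_k(f)=0\},\quad k\notin J,$$

*all have probability at least $1/L$.*

Part (b) concerns only a bounded number of constraints at a time. It says nothing about the states of the others.

**Assumption 3.3** (stability). *At least one of the following holds.*

**(a)** *All $g_k$ are affine, and $t$ is strongly monotone with modulus $1/L$ on a convex set that contains the sets $F(\omega)$.*

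**(b)** *For almost every scenario, all equilibria have the same $(f,y)$. For each $d$, the selected equilibrium $(f,\beta)$ is $L$-Lipschitz in $(b,x)$ on $W$.*

Alternative (b) is a quantitative counterpart of the uniqueness results in [9, Section 2]. It does not ask for monotonicity or convexity.

For an example, take two parallel links with $t_a=1+f_a$, $d=0.51$ and $g=4f_1+f_2^2-1$. Let $(b,x)$ be uniform on a small box around $b=(0.05,0.05)$, $x=(1.19,1)$. At the centre, $f=(0.21,0.4)$ and $g(f)=\beta=0$. On the box, $f_1$ is the minimum of two smooth functions, the equilibrium is unique and Lipschitz, and the constraint is both slack and saturated with positive probability. A network of $m/2$ independent copies satisfies all our assumptions with $r=2$ and $L=O(m)$. Yet, with high probability, none of polynomially many days is free of queues, and no two have the same saturation pattern.

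**Lemma 3.4** (uniqueness in the affine case). *Under Assumptions 3.2(a) and 3.3(a), the pair $(f,y)$ is unique for almost every scenario, and $f$ is $L$-Lipschitz in $x$ for fixed $(d,b)$.*

**Proof.** An equilibrium flow solves the variational inequality for $t+x$ on $F(\omega)\cap\{g\le0\}$. Adding these inequalities for two vectors $x^1,x^2$ gives

$$L^{-1}\|f^1-f^2\|^2\le(x^2-x^1)^{\mathrm T}(f^1-f^2).$$

This proves the statements about $f$.

Suppose that $y^1\ne y^2$ both occur with $f$. Let $\Phi$ be the face of $F(d)$ having $f-b$ in its relative interior, and let $\Gamma$ be the affine space defined by the constraints saturated at $f$. By (1.1a), $y^1-y^2$ is orthogonal to the directions of $\Phi$. By (1.2), it is orthogonal to those of $\Gamma$. Thus $b$ belongs to the proper affine subspace $\Gamma-\operatorname{aff}\Phi$. For each $d$ there are finitely many such subspaces, so this has probability zero. $\square$

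We next perturb an equilibrium and construct a scenario that produces the perturbed one. For $u\in\mathbb R^m$, the *free move* is

$$f'=f+Vu,\qquad\beta'=\beta.\tag{3.1}$$

If $u_{i(k)}=0$ and $s\ge0$, the *move along constraint $k$* is

$$f'=f+Vu-\frac{g_k(f+Vu)-g_k(f)}{c_k}\,v_{i(k)},\qquad\beta'=\beta+se_k.\tag{3.2}$$

By Assumption 3.1, it satisfies $g_k(f')=g_k(f)$. In both cases, $y'$ is given by (1.2) at $(f',\beta')$. A set $J$ *covers* a free move if it contains $\mathcal K_i$ whenever $u_i\ne0$. It covers a move along $k$ if $k\notin J$ and $J\cup\{k\}$ contains these sets as well as $\mathcal K_{i(k)}$.

**Lemma 3.5** (moved equilibria are not rare). *Let Assumptions 2.2 and 3.1–3.3 hold. There is a $\tau_0\in(0,1]$, with $1/\tau_0$ moderate, such that the following holds for every move with $\|u\|_\infty\le\tau_0$ and $s\le\tau_0$. Let $J$ cover the move, and let $A=A_J$ for a free move and $A=A_{J,k}$ for a move along $k$. Then $\|f'-f\|_\infty\le1$, and for every Borel function $\varphi\ge0$,*

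$$\mathbb E\,[\mathbf 1_A\,\varphi(f',y')]\le4\,\mathbb E\,\varphi(f,y).\tag{3.3}$$

**Proof.** Let $\Theta=(f'-f,\;y-y')$. This is a polynomial in $(f,\beta,u,s)$, with degree bounded in terms of $r$ and $n$ and with moderate coefficients, and it vanishes when $(u,s)=0$. We can therefore choose $\tau_0$ so that, for $(f,\beta)\in\Omega\times[0,L]^{\mathcal K}$,

$$\|\Theta\|_\infty\le1/L,\qquad|g_j(f')-g_j(f)|\le1/L,\quad\forall j\in\mathcal K,$$

and $\Theta$ is Lipschitz in $(f,\beta)$ with constant $1/(4mL)$.

For $\omega\in A$, define

$$T\omega=(d,\;b+f'-f,\;x+y-y').$$

Then $(f',\beta')$ is an equilibrium for $T\omega$. Indeed, the flow and the set $F(\omega)$ are translated by the same vector, while the perceived costs $y+x$ are unchanged, so (1.1a) holds. For $j\in J$ we have $\beta_j'=0$ and $g_j(f')\le0$. Every other constraint keeps its value, and the only multiplier that can change belongs to a saturated constraint. Hence (1.1b) holds.

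Fix $d$, and discard the null set on which our almost sure bounds fail. Under Assumption 3.3(b), $T$ is the identity on a subset of $\mathbb R^{2m}$ plus a mapping with Lipschitz constant $1/(4m)$. It is therefore injective, and its inverse enlarges Lebesgue measure by a factor of at most

$$\left(1-\frac1{4m}\right)^{-2m}\le2.$$

Under Assumption 3.3(a), $f'-f$ is constant and $y-y'$ depends on $f$ only. By Lemma 3.4, the same argument applies in the variable $x$ for each fixed $b$, and Fubini's theorem gives the same factor.

Since $A\subset W$, the density at $\omega$ is at most twice that at $T\omega$. Integrating over $d$, we obtain

$$\mathbb P(\omega\in A,\ T\omega\in U)\le4\,\mathbb P(\omega\in U)\tag{3.4}$$

for every measurable $U$. In particular, $T\omega$ almost surely avoids the null set where $(f,y)$ fails to be unique. The pair selected at $T\omega$ is therefore $(f',y')$, and (3.3) follows from (3.4). $\square$

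On a given day we can move only in a few directions. The next lemma combines information obtained on different days.

**Lemma 3.6** (extrapolation from scattered differences). *Let $Z$ be a cube with $\ell_1$-diameter at most $\Delta$, where $\Delta\ge1$. Let $0<\tau\le1$, and let $P$ be a polynomial of degree at most $\nu$. Suppose that for each multi-index $\alpha$ with $|\alpha|\le\nu$ there is a point $z^\alpha$ such that*

$$z^\alpha+\tau\gamma\in Z,\qquad|P(z^\alpha+\tau\gamma)|\le\delta$$

*for all multi-indices $\gamma\le\alpha$. Then $\max_Z|P|\le(\nu+1)(2\Delta/\tau)^\nu\delta$.*

**Proof.** The forward difference of order $\alpha$ at $z^\alpha$, divided by $\tau^{|\alpha|}$, is an average of $\partial^\alpha P$ over a box in $Z$. Hence $|\partial^\alpha P|\le(2/\tau)^{|\alpha|}\delta$ at some point of $Z$. With $s_l=\max_{|\alpha|=l}\max_Z|\partial^\alpha P|$, the mean value theorem gives

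$$s_l\le(2/\tau)^l\delta+\Delta s_{l+1}.$$

Since $s_{\nu+1}=0$, the result follows. $\square$

**Theorem 3.7** (equilibria are informative). *Let Assumptions 2.2 and 3.1–3.3 hold, and let $R\ge2$ be moderate. Then the equilibria are $\kappa$-informative on $X=[-R,R]^m$ for a moderate $\kappa$.*

**Proof.** Fix $w$ and put $\mu=w^{\mathrm T}Mw$. We use the coordinates $z=V^{-1}f$, in which $X$ lies in the cube $\|z\|_\infty\le mLR$. All moved flows in Lemma 3.5 belong to $X$. Let $\nu=r(2r-1)$ and $\tau=\tau_0/\max\{\nu,r+n\}$.

We first prove (2.2a). Let $\bar z$ consist of the coordinates other than $z_{i(k)}$. By Assumption 3.1, the set $\{g_k=0\}$ is the graph of a polynomial in $\bar z$ of degree at most $r$. On this graph, $\xi^{\mathrm T}\nabla g_k$ equals a polynomial $P(\bar z)$ of degree at most $\nu$.

For a multi-index $\alpha$ in these coordinates with $|\alpha|\le\nu$, put

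$$J=\Big(\mathcal K_{i(k)}\cup\bigcup_{i:\,\alpha_i>0}\mathcal K_i\Big)\setminus\{k\}.$$

Then $|J|\le r(\nu+1)\le2r^3$, and $J$ covers the moves along $k$ with $u=\tau\gamma$, $\gamma\le\alpha$. Make such a move once with $s=0$ and once with $s=\tau_0$. The two values of $D_w(f',y')$ differ by $\tau_0P(\bar z+\tau\gamma)$. Applying (3.3) with $\varphi=D_w^2$ to each, we obtain

$$\tau_0^2\;\mathbb E\,[\mathbf 1_{A_{J,k}}P(\bar z+\tau\gamma)^2]\le16\mu .$$

There are at most $2^\nu$ indices $\gamma\le\alpha$, and $\mathbb P(A_{J,k})\ge1/L$. Some scenario in $A_{J,k}$ therefore satisfies

$$\sum_{\gamma\le\alpha}P(\bar z+\tau\gamma)^2\le2^{\nu+4}L\tau_0^{-2}\mu .$$

Lemma 3.6 now gives (2.2a) with a moderate constant $\kappa_1$.

To prove (2.2b), let $\psi=\xi^{\mathrm T}t-\rho$, which has degree at most $r+n$. At an equilibrium,

$$D_w(f,y)=\psi(f)+\sum_{k\in\mathcal K}\beta_k\,\xi(f)^{\mathrm T}\nabla g_k(f).$$

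Only saturated constraints contribute to the sum, and $\sum_k\beta_k\le rmL$. By (2.2a),

$$\mathbb E\,\psi(f)^2\le(1+rmL\sqrt{\kappa_1})^2\mu .$$

For $|\alpha|\le r+n$, let $J$ be the union of the sets $\mathcal K_i$ with $\alpha_i>0$, so that $|J|\le r(r+n)$. Applied to free moves with $\varphi=\psi^2$, (3.3) gives

$$\mathbb E\,[\mathbf 1_{A_J}\,\psi(f+\tau V\gamma)^2]\le4\,\mathbb E\,\psi(f)^2,\qquad\gamma\le\alpha.$$

As above, we sum over $\gamma$, choose a scenario in $A_J$, and apply Lemma 3.6, now to $z\mapsto\psi(Vz)$. This gives (2.2b) with a moderate constant. $\square$

## 4 A calibration principle for the side constrained model

It remains to estimate $M$ and to read the model from the test of Section 2.

**Lemma 4.1** (correction for measurement errors). *Under Assumption 2.2, a symmetric matrix $\widehat M$ with $\mathbb E\|\widehat M-M\|^2\le C_1/N$ can be computed from $N$ measurements in $C_1N$ arithmetic operations, where $C_1$ is moderate.*

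**Proof.** Each entry of $M$ is the expectation of a monomial $P$ in $(f,y)$ of degree at most $2(r+n)$. Let $\zeta$ and $\zeta'$ be independent copies of the measurement error, and define

$$\widetilde P(z)=\mathbb E\,P(z+\mathrm i\zeta').$$

This is a real polynomial whose coefficients are moderate and are given by the Gaussian moment formula. Since $\mathbb E\exp(u^{\mathrm T}(\zeta+\mathrm i\zeta'))=1$ for all $u$, every nonconstant monomial in $\zeta+\mathrm i\zeta'$ has mean zero. Hence $\mathbb E\,\widetilde P(z+\zeta)=P(z)$.

The average of $\widetilde P$ over the measurements is thus an unbiased estimate of the entry. Its variance is at most a moderate number divided by $N$, because $\|(f,y)\|$ is moderate. Summing over the entries proves the result. $\square$

In the main result, operations are real arithmetic operations, comparisons, and draws of uniform random numbers.

**Theorem 4.2** (calibration in polynomial time). *For each $r$ and $n$ there are a constant $C$ and an algorithm with the following property. Let $t$ have degree at most $n$, let the side constraints have overlap at most $r$, and let Assumptions 2.2 and 3.1–3.3 hold. Given $L$, the noise covariance and $\varepsilon\in(0,1)$, the algorithm uses at most $(L/\varepsilon)^C$ measurements and operations. With probability at least $1-\varepsilon$, it returns the following.*

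**(a)** *A polynomial mapping whose coefficients are within $\varepsilon$ of those of $t$.*

**(b)** *If each $g_k$ is convex or nondecreasing on $\Omega$: a set $\widehat G$, with a membership test using at most $(L/\varepsilon)^C$ operations, such that*

$$\{f\in\Omega:\ g_k(f)\le-\varepsilon,\ \forall k\}\ \subset\ \widehat G\ \subset\ \{f\in\Omega:\ g_k(f)\le0,\ \forall k\}.$$

**(c)** *If $g_k(f)=a_k^{\mathrm T}f-1$ for all $k$: the number $|\mathcal K|$ and, in some order, the vectors $a_k$, with every entry correct to within $\varepsilon$.*

**Proof.** The assumptions remain valid when $L$ is increased. Replacing $L$ by $L/\varepsilon$, it suffices to treat $\varepsilon=1/L$. Put

$$\sigma=\frac1{32L^3(rL+1)^2},\qquad R=\frac2\sigma,\qquad\delta=\frac\sigma{4L^2},\qquad\varepsilon_1=\frac\delta{3L^2}.$$

Let $\kappa$ be the bound of Theorem 3.7 for $X=[-R,R]^m$, and let $\theta=L^{-6}/\kappa$. Choose $\eta$, with $1/\eta$ moderate, so that $H\eta\varepsilon_1^{-2r}<\theta$; one further requirement on $\eta$ appears in (a). By Lemma 4.1 and Markov's inequality, a moderate $N$ gives $\|\widehat M-M\|\le\eta$ with probability at least $1-1/(2L)$. We assume that this event occurs.

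By Assumption 3.1, $\|\nabla g_k\|\ge|c_k|/\|v_{i(k)}\|\ge L^{-3}$ everywhere. For $f\in X$, Theorem 2.5 and (2.4) therefore give

$$|g_k(f)|\ge\varepsilon_1\ \text{for all }k\implies S(f)\text{ is positive definite},\tag{4.1a}$$

$$g_k(f)=0\ \text{for some }k\implies S(f)\text{ is not positive definite}.\tag{4.1b}$$

(a) Since $g_k(0)=-1$, there is an $h>0$, with $1/h$ moderate, such that the points $h\alpha$, $|\alpha|\le n$, belong to $\Omega$ and satisfy $g_k\le-\frac12$ for all $k$. At these points, Theorem 2.5 gives $|\tilde t_a-t_a|^2\le4^r\kappa H\eta$. Newton's formula

$$t_a(f)=\sum_{|\alpha|\le n}\Delta_h^\alpha t_a(0)\prod_{i=1}^m\binom{f_i/h}{\alpha_i},$$

where $\Delta_h^\alpha$ is the forward difference, expresses the coefficients of $t_a$ through its values at these points by a linear mapping of moderate norm. We insert the values of $\tilde t_a$, and take $\eta$ small enough to make the error at most $1/L$. The number $1/\eta$ remains moderate.

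(b) Let $\widehat G$ consist of those $f\in\Omega$ for which $S(sf)$ is positive definite for all $s\in[0,1]$.

Suppose that $g_k(f)\le-1/L$ for all $k$. Convexity or monotonicity gives $g_k(sf)\le\max\{g_k(0),g_k(f)\}\le-\varepsilon_1$, so $f\in\widehat G$ by (4.1a). If instead $g_k(f)>0$ for some $k$, then $g_k$ vanishes on the segment from $0$ to $f$, and $f\notin\widehat G$ by (4.1b).

Since $S(0)$ is positive definite, $f\in\widehat G$ exactly when the polynomial $s\mapsto\det S(sf)$ has no root in $[0,1]$. Its degree is at most $2rm$, and Sturm's theorem decides this in a moderate number of operations.

(c) For $j\ne k$, Assumption 3.2(b) provides an $f\in\Omega$ with $a_k^{\mathrm T}f=1$ and $a_j^{\mathrm T}f\le1-1/L$. It follows that the vectors $a_k$ and the zero vector are at pairwise $\ell_\infty$-distances of at least $L^{-2}$.

Draw $u$ uniformly from $\Omega$. For any two of these vectors, the probability that their inner products with $u$ differ by less than $8\sigma$ is at most $16\sigma L^2$. With probability at least $1-1/(2L)$, this happens for no pair. We assume that this event also occurs.

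Let $u'$ be any of the $m+1$ vectors $u$ and $u+(\sigma/L)e_i$, $i=1,\dots,m$. Each number $a_k^{\mathrm T}u'$ is within $\sigma$ of $a_k^{\mathrm T}u$. These numbers therefore have the same order for all $u'$, are at least $6\sigma$ apart, and have absolute values between $7\sigma$ and $2L^2$.

Consider real $z$ with $\sigma\le|z|\le3L^2$. Then $u'/z\in X$, and

$$g_k(u'/z)=(a_k^{\mathrm T}u'-z)/z.$$

If $z$ is at distance at least $\delta$ from every $a_k^{\mathrm T}u'$, then $S(u'/z)$ is positive definite by (4.1a). If $z=a_k^{\mathrm T}u'$, it is not, by (4.1b). Hence every root of $\det S(u'/z)$ in this range is within $\delta$ of some $a_k^{\mathrm T}u'$ and, by continuity, there is a root within $\delta$ of each of them.

The determinant is a nonzero polynomial in $1/z$. We locate its roots in the range to accuracy $\delta$, by Sturm sequences and bisection. The approximations form exactly $|\mathcal K|$ groups, of diameter at most $4\delta<\sigma$ and at least $5\sigma$ apart. This determines $|\mathcal K|$, and each $a_k^{\mathrm T}u'$ to within $2\delta$. Matching the groups by their order and forming difference quotients gives every entry of $a_k$ to within $4\delta L/\sigma=1/L$. $\square$

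Some condition like Assumption 3.2(b) is needed even with unlimited exact data. Suppose that two distinct affine constraints satisfy $\beta_j\ge c\beta_k$ on all days, for some $c>0$. Replace $g_k$ by $(g_k+cg_j)/(1+c)$, and $(\beta_k,\beta_j)$ by $((1+c)\beta_k,\ \beta_j-c\beta_k)$. Then (1.1) still holds with the same $(f,y)$, so the two models produce the same measurements.

We conclude this section with a computational obstacle, which remains if one only wants to predict flows. We use Assumption 2.1 of Daniely and Vardi [5]: for every constant $c>1$, some predicate of constant arity makes Goldreich's random local generator, with $\nu$ input bits and $\nu^c$ output bits, pseudorandom against polynomial-time tests up to advantage $1/3$. Under this assumption, for every $s(\nu)\to\infty$, no polynomial-time algorithm PAC learns formulas in disjunctive normal form with $\nu$ variables and $s(\nu)$ terms, even with arbitrary efficiently computable hypotheses [5, Theorem 3.1].

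An *efficient predictor* receives exact observations of $(\omega,f,y)$ from an arbitrary scenario distribution. In time polynomial in $m$ and $1/\varepsilon$, it returns a polynomial-time rule. With probability at least $1-\varepsilon$, the rule must predict all link flows with error less than $\frac12$ on a set of scenarios of probability at least $1-\varepsilon$. For convenience, flows now range over $[0,4]$.

**Theorem 4.3** (prediction is hard in general). *Under the assumption of [5], let $s(\nu)\to\infty$. There is no efficient predictor for networks with $3\nu+2$ links, the known costs $t_a(f)=1+f_a$, and nondecreasing affine side constraints with overlap at most $s(\nu)+2$.*

**Proof.** Take a formula with $\nu$ variables and $s(\nu)$ terms. For each variable, create an O-D pair with demand 4 and three parallel links: one for each of its literals $l,\bar l$, and a bypass. Impose

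$$f_l\le2,\qquad f_{\bar l}\le2,\qquad f_l+f_{\bar l}\le3.$$

Create one more O-D pair, with demand 3, an output link $o$ and a bypass. Impose $f_o\le2$ and, for every term $Q$,

$$f_o+2\sum_{l\in Q}f_l\le4|Q|+1.$$

Each link appears in at most $s(\nu)+2$ constraints.

Encode a truth assignment by $b=0$ and by $x=0$, $10$ and $20$ on true literals, false literals and their bypasses, respectively. Put $x=0$ on $o$ and $x=2$ on its bypass. Give true literals, false literals and their bypasses the flows $2,1,1$ and the queueing delays $19,10,0$. All three then have the perceived cost 22.

If the formula is false, take $f_o=2$, with multiplier 1 on its capacity. If it is true, take $f_o=1$, with multiplier 3 on the constraint of one satisfied term $Q$. In both cases the output link and its bypass have equal perceived costs. To obtain the stated delays on the literals, put multiplier 10 on each constraint $f_l+f_{\bar l}\le3$, and multiplier 9 on the capacity of each true literal, reduced to 3 for the literals of $Q$. All other multipliers are zero.

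These values satisfy (1.1), and the flow is unique by strong monotonicity. The observation $(\omega,f,y)$ can be computed from the assignment and the value of the formula alone. Further, $2-f_o$ is that value. An efficient predictor would therefore learn the formula, contrary to [5, Theorem 3.1]. $\square$

## 5 Conclusions and further research

Under the assumptions of Theorem 4.2, the choice between the two modelling strategies of [9] can be made from the data. One moment matrix of flows and travel times determines which delays belong to the cost mapping and at which flows a restriction is saturated. The procedure does not estimate demands, solve equilibrium problems, or decide which queues were present on a given day.

The exponent in our bound is large, and we make no claim of practical efficiency. Known junction layouts would allow much smaller sets of monomials. It would also be useful to treat networks in which only some links are measured, and to recover the individual nonlinear functions $g_k$ as well as the set that they define.

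Finally, the instances in Theorem 4.3 have growing overlap and also violate Assumption 3.2. Whether [CAL] can be solved in polynomial time with unbounded overlap, under a suitable variation assumption, remains open.
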